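\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\dn}{\partial_{\mathbf{n}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Os}{\Omega^{\ast}}
\newcommand{\Ss}{\Sigma^{\ast}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{Optimal stability exponents for the coupled complex boundary method applied to the exterior Bernoulli problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coupled complex boundary method replaces the exterior Bernoulli problem by the minimization of a cost $J$, half the squared $L^2$ norm of the imaginary part of a complex state. Rabago computed the shape gradient of $J$ on $C^{1,1}$ domains and showed that its shape Hessian at a solution is compact. We first extend the gradient formula to Lipschitz domains and Lipschitz deformations in every dimension, and we show that the Hessian has order exactly $-3$. We then solve the nonlinear stability problem. Near a nondegenerate solution, and under a $\CC^s$ bound on the boundary with $s>1$, the error in volume is at most $CJ^{\min\{s,2s-2\}/(2s+3)}$. We also bound the Hausdorff distance and the error in the normal. All exponents are optimal at every nondegenerate solution. Quadratic growth in the norm of the Hessian holds if and only if $s\geqslant 7/2$, and stability fails altogether for $s=1$. For star-shaped data the distance estimates are global.
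\end{abstract}

\section{Introduction}
Fix a nonempty bounded Lipschitz open set $A\subset\R^d$, $d\geqslant2$, with boundary $\Gamma$, and a number $\lambda<0$. We call a connected set $\Omega=B\setminus\overline A$ \emph{admissible} if $B\supset\overline A$ is a bounded Lipschitz domain with connected boundary $\Sigma$. The exterior Bernoulli problem asks for an admissible $\Omega$ on which the system
\begin{equation}\label{eq:B}
-\Delta U=0\ \text{in }\Omega,\qquad U=1\ \text{on }\Gamma,\qquad U=0\ \text{ and }\ \dn U=\lambda\ \text{on }\Sigma
\end{equation}
is solvable, where $\nn$ is the outer unit normal. See \cite{AC,FR} for background.

Shape optimization treats \eqref{eq:B} by minimizing a cost that vanishes exactly at solutions. Eppler and Harbrecht analyzed the shape Hessians of the Neumann-tracking, Dirichlet-tracking and Kohn--Vogelius costs \cite{EH09,EH10,EH12}. They found the first well-posed and the other two algebraically ill-posed. Gong and Liu \cite{GL} gave a well-posed variant of Dirichlet tracking. General theorems that pass from the Hessian to the growth of the cost are found in \cite{EHS,DL}. They rest on coercivity in a Sobolev norm that also controls the Taylor remainder, and in \cite{DL} the order of this norm lies in $(0,1]$.

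The \emph{coupled complex boundary method} (CCBM) is due to Cheng, Gong, Han and Zheng \cite{CGHZ}. Afraites used it for inverse obstacle problems \cite{Af}, and Rabago \cite{Ra} applied it to \eqref{eq:B}. One solves
\begin{equation}\label{eq:state}
-\Delta u=0\ \text{in }\Omega,\qquad u=1\ \text{on }\Gamma,\qquad \dn u+iu=\lambda\ \text{on }\Sigma
\end{equation}
for $u=u_1+iu_2$ and minimizes
\[
J(\Omega)=\frac12\int_\Omega u_2^2\,dx .
\]
The paper \cite{Ra} is the work closest to ours. Its main theorem gives the shape gradient of $J$ for $C^{1,1}$ domains and fields. From there it shows that a solution $\Os$ of \eqref{eq:B} is stationary, and that the Hessian at $\Os$ is compact from $H^{1/2}$ to $H^{-1/2}$. Later papers derive CCBM shape gradients for Stokes flows and Robin cavities \cite{RN,RAN,ECAR}. To our knowledge, no bound for the distance from $\Omega$ to $\Os$ in terms of $J(\Omega)$ is available.

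Here we obtain such bounds and show that they are the best possible. Let $\Os$ be a nondegenerate solution, and let $\Sigma$ be close to $\Ss$ and bounded in the H\"older class $\CC^s$, $s>1$. Our main result, Theorem~\ref{thm:main}, gives
\begin{equation}\label{eq:main}
|\Omega\,\triangle\,\Os|\leqslant CJ(\Omega)^{\gamma_1},\qquad d_{\rm H}(\Sigma,\Ss)\leqslant CJ(\Omega)^{\gamma_\infty},
\end{equation}
where $d_{\rm H}$ is the Hausdorff distance and
\[
\gamma_1=\frac{\min\{s,\,2s-2\}}{2s+3},\qquad \gamma_\infty=\min\Big\{\frac{s}{2s+d+2},\ \frac{2s-2}{2s+3}\Big\}.
\]
For the $C^{1,1}$ domains of \cite{Ra} these exponents are $2/7$ and $2/(d+6)$. The term $2s-2$ is a nonlinear effect which the Hessian does not detect: fine wrinkles add surface area, and so change the effective value of $\lambda$. Theorem~\ref{thm:sharp} shows that neither exponent can be increased. The two theorems also identify $s=7/2$ as the threshold for quadratic growth.

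Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:der} removes the $C^{1,1}$ hypotheses from the gradient theorem of \cite{Ra} and replaces compactness of the Hessian by its exact spectral asymptotics. Section~\ref{sec:stab} proves the stability estimates, and Section~\ref{sec:opt} proves their optimality. Two perturbation lemmas are proved in the appendix.

\section{CCBM near a solution of the free boundary problem}\label{sec:setting}
\subsection{Formulation and notations}
Problem \eqref{eq:state} is uniquely solvable in $H^1(\Omega)$ by the Lax--Milgram lemma. More generally, if $e$ is harmonic and equals $e_0\in H^1(\Omega)$ on $\Gamma$, then
\begin{equation}\label{eq:energy}
\|e\|_{H^1(\Omega)}\leqslant C\big(\|\dn e+ie\|_{L^2(\Sigma)}+\|e_0\|_{H^1(\Omega)}\big).
\end{equation}
The constant is uniform over uniformly bi-Lipschitz images of a fixed domain. The Robin condition reads
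\begin{equation}\label{eq:real}
\dn u_1=\lambda+u_2,\qquad \dn u_2=-u_1\qquad\text{on }\Sigma,
\end{equation}
so $J(\Omega)=0$ exactly when \eqref{eq:B} is solvable on $\Omega$.

For $f\in H^{1/2}(\Sigma)$, let $Pf$ be the harmonic function equal to $f$ on $\Sigma$ and to $0$ on $\Gamma$. The Dirichlet-to-Neumann map $\Lambda f=\dn Pf$ is the positive self-adjoint operator in $L^2(\Sigma)$ with quadratic form $\int_\Omega|\nabla Pf|^2dx$. It is always applied to traces on $\Sigma$.

\textbf{Notations.} If $s=k+\alpha$ with $k\geqslant0$ an integer and $0<\alpha\leqslant1$, we write $\CC^s=C^{k,\alpha}$, with norm $|\cdot|_s$. Thus $\CC^1$ means Lipschitz and $\CC^2=C^{1,1}$. The $L^r$ norm on a hypersurface is $\|\cdot\|_r$. We write $a\lesssim b$ for $a\leqslant Cb$, and $a\asymp b$ if also $b\lesssim a$. For a bi-Lipschitz map $T$ we put $\mathsf A_T=(\det DT)DT^{-1}DT^{-\top}$, and $\mathsf B_T$ is the Jacobian of $T|_\Sigma$. Finally, $\kappa=\dv_\Sigma\nn$ and $V_n=\VV\cdot\nn$.

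\subsection{Level set coordinates}
By a \emph{solution} we mean an admissible $\Os$ on which \eqref{eq:B} is solvable and whose free boundary $\Ss$ is $C^{1,\beta}$ for some $\beta>0$. Such a boundary is analytic \cite{KN,AC}. Hence $U$ extends harmonically to a neighborhood of $\Ss$, in which $\nabla U\neq0$.

Define $X(z,t)$, for $z\in\Ss$ and $|t|<t_0$, by $X(z,0)=z$ and $\partial_tX=(\lambda\nabla U/|\nabla U|^2)(X)$. For small $t_0$ these are smooth coordinates on a collar $\mathcal N$ of $\Ss$, with $\partial_tX(z,0)=\nn(z)$ and $U(X(z,t))=\lambda t$. For a Lipschitz function $h$ on $\Ss$ with $\|h\|_\infty$ small, put
\[
X_h(z)=X(z,h(z)),\qquad \Sigma_h=X_h(\Ss).
\]
Let $\Omega_h$, $\nn_h$, $P_h$, $\Lambda_h$ be the associated domain, normal and operators; the index $0$ refers to $\Os$. Functions on $\Sigma_h$ are identified with functions on $\Ss$ through $X_h$. Clearly
\[
U=\lambda h\ \text{ on }\Sigma_h,\qquad |\Omega_h\triangle\Os|\asymp\|h\|_1,\qquad d_{\rm H}(\Sigma_h,\Ss)\asymp\|h\|_\infty .
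\]

In $\mathcal N$ set $\nu=-\nabla U/|\nabla U|$ and $m=(|\nabla U|+\lambda)/U$. The function $m$ is smooth, since its numerator vanishes on $\Ss$. It equals $\kappa$ on $\Ss$, because $\partial^2_{\nn\nn}U=-\kappa\lambda$ there. On any Lipschitz boundary $\Sigma\subset\mathcal N$ we have the exact identity
\begin{equation}\label{eq:id}
\dn U=-|\nabla U|\,\nu\cdot\nn=\lambda-mU+q,\qquad q:=\tfrac12|\nabla U|\,|\nn-\nu|^2 .
\end{equation}
On $\Sigma_h$ with $|h|_1$ small, $q\asymp|\nabla h|^2$. Indeed, the tangential gradient of $U=\lambda h$ has length $|\nabla U|$ times the sine of the angle between $\nn$ and $\nu$.

\begin{definition}
A solution $\Os$ is \emph{nondegenerate} if $\Lambda_0+\kappa$ is injective.
\end{definition}
This operator is the usual linearization of \eqref{eq:B}; compare \cite{FR,EH09}. Corollary~\ref{cor:global} shows that nondegeneracy is automatic when $A$ is star-shaped.

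\section{Shape derivatives}\label{sec:der}
Let $\Theta$ be the space of fields $\VV\in W^{1,\infty}(\R^d;\R^d)$ that vanish on $\overline A$. As in \cite{Ra}, the adjoint state $p$ solves
\[
-\Delta p=u_2\ \text{in }\Omega,\qquad p=0\ \text{on }\Gamma,\qquad \dn p-ip=0\ \text{on }\Sigma .
\]

\subsection{The shape gradient on Lipschitz domains}
We follow the adjoint computation of \cite{Ra}, with Rellich's identity in place of $H^2$ regularity. For other functionals on nonsmooth domains, see \cite{LNP,La}.

\begin{theorem}[Shape gradient]\label{thm:grad}
Let $\Omega$ be admissible. The map $\VV\mapsto J((\mathrm{id}+\VV)\Omega)$ is real analytic near $0$ in $\Theta$. The traces of $u$ and $p$ lie in $H^1(\Sigma)$, and with $\zeta=\zeta_1+i\zeta_2=(\lambda-iu)\overline p$ and $G_0=\frac12u_2^2-\Im(\nabla_\Sigma u\cdot\nabla_\Sigma\overline p)-\zeta_1$,
\begin{equation}\label{eq:grad}
dJ(\Omega)[\VV]=\int_\Sigma\big(G_0V_n+\nabla_\Sigma\zeta_2\cdot\VV+\zeta_2\dv_\Sigma\VV\big)\,d\sigma .
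\end{equation}
\end{theorem}

We need one lemma. Put $\mathsf A'=(\dv\VV)I-D\VV-D\VV^\top$.

\begin{lemma}\label{lem:rellich}
Let $f,g\in H^1(\Omega)$ have Laplacians in $L^2(\Omega)$ and normal derivatives in $L^2(\Sigma)$. Then their traces lie in $H^1(\Sigma)$, and for $\VV\in\Theta$,
\begin{multline*}
\int_\Omega\big(\mathsf A'\nabla f\cdot\nabla g-\Delta f\,\VV\cdot\nabla g-\Delta g\,\VV\cdot\nabla f\big)dx\\
=\int_\Sigma\big[(\nabla_\Sigma f\cdot\nabla_\Sigma g-\dn f\,\dn g)V_n-\VV\cdot(\dn f\,\nabla_\Sigma g+\dn g\,\nabla_\Sigma f)\big]d\sigma .
\end{multline*}
\end{lemma}
\begin{proof}
Cutting off $\VV$ at distance $\varepsilon$ from $A$ keeps its gradient bounded. By dominated convergence we may therefore assume that $\VV=0$ near $\overline A$. After a further cutoff, $f$ and $g$ are defined on $B$. Each is then the sum of an $H^2(\R^d)$ function and a harmonic function with Neumann data in $L^2(\Sigma)$. By \cite{JK,Ve}, such a harmonic function has its trace in $H^1(\Sigma)$, and its gradient has nontangential limits almost everywhere and a nontangential maximal function in $L^2(\Sigma)$.

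By density we may take the $H^2$ parts smooth. The integrand on the left is the divergence of $(\nabla f\cdot\nabla g)\VV-(\VV\cdot\nabla g)\nabla f-(\VV\cdot\nabla f)\nabla g$. Integrate it over the smooth inner approximations of $B$ from \cite{Ve}, and pass to the limit by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grad}]
With $T=\mathrm{id}+\VV$, the transported state $u^{\VV}$ equals $1$ on $\Gamma$ and satisfies
\[
\int_\Omega\mathsf A_T\nabla u^{\VV}\cdot\nabla\overline\varphi\,dx=\int_\Sigma\mathsf B_T(\lambda-iu^{\VV})\overline\varphi\,d\sigma
\]
for all $\varphi\in H^1(\Omega)$ vanishing on $\Gamma$. The coefficients $\mathsf A_T$, $\mathsf B_T$ and $\det DT$ are analytic in $\VV$ with values in $L^\infty$. Since inversion of operators is analytic, so are $u^{\VV}$ and $J$. Differentiate at $0$, take $\varphi=p$ and use the adjoint equation. The material derivative $\dot u$ then satisfies
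\[
\int_\Omega u_2\dot u\,dx=-\int_\Omega\mathsf A'\nabla u\cdot\nabla\overline p\,dx+\int_\Sigma\zeta\dv_\Sigma\VV\,d\sigma .
\]
The boundary conditions give $\dn u\,\dn\overline p=-i\zeta$ and $\dn u\,\nabla_\Sigma\overline p+\dn\overline p\,\nabla_\Sigma u=\nabla_\Sigma\zeta$. By Lemma~\ref{lem:rellich} the right side equals
\[
\int_\Omega u_2\VV\cdot\nabla u\,dx+\int_\Sigma\big[-(\nabla_\Sigma u\cdot\nabla_\Sigma\overline p+i\zeta)V_n+\nabla_\Sigma\zeta\cdot\VV+\zeta\dv_\Sigma\VV\big]d\sigma .
\]
Taking imaginary parts and adding $\frac12\int_\Omega u_2^2\dv\VV\,dx$ gives \eqref{eq:grad}.
\end{proof}

\begin{remark}
Formula \eqref{eq:grad} contains no curvature, so it applies to polygons and Lipschitz polyhedra with piecewise affine fields. If $\Sigma$ is $C^{1,1}$, tangential integration by parts turns it into $\int_\Sigma(G_0+\kappa\zeta_2)V_n\,d\sigma$, which is the formula of \cite{Ra}.
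\end{remark}

\subsection{The shape Hessian at a solution}
\begin{proposition}\label{prop:hess}
Let $\Os$ be a solution and $\VV\in\Theta$. Then
\begin{equation}\label{eq:hess}
d^2J(\Os)[\VV,\VV]=\lambda^2\big\|P_0(\Lambda_0^2+1)^{-1}(\Lambda_0+\kappa)V_n\big\|^2_{L^2(\Os)} .
\end{equation}
This form is equivalent to $\|V_n\|^2_{H^{-3/2}(\Ss)}$ if and only if $\Os$ is nondegenerate. Its positive eigenvalues relative to $L^2(\Ss)$ satisfy
\[
\mu_j\sim\frac{\lambda^2}{16\pi^3}\Big(\frac{\omega_{d-1}|\Ss|}{j}\Big)^{3/(d-1)},
\]
where $\omega_{d-1}$ is the volume of the unit ball of $\R^{d-1}$.
\end{proposition}
\begin{proof}
Let $u_t$ be the state on $(\mathrm{id}+t\VV)\Os$. By \eqref{eq:id}, the Robin data of $u_t-U$ are $(m-i)U-q$. Pulled back to $\Ss$, they equal $t\lambda(\kappa-i)V_n+O(t^2)$ uniformly. So the pullback of $u_t-U$ is
\[
t\lambda P_0(\Lambda_0+i)^{-1}(\kappa-i)V_n+O(t^2)\quad\text{in }H^1(\Os).
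\]
Writing $(\Lambda_0+i)^{-1}=(\Lambda_0^2+1)^{-1}(\Lambda_0-i)$ and taking imaginary parts gives \eqref{eq:hess}.

The operators $\Lambda_0$ and $P_0^*P_0$ are positive classical pseudodifferential operators with principal symbols $|\xi|$ and $1/(2|\xi|)$ \cite{BdM}; the boundary $\Gamma$ contributes only smoothing terms. Hence \eqref{eq:hess} is equivalent to $\|(\Lambda_0+\kappa)V_n\|^2_{H^{-5/2}}$. The second claim follows by ellipticity. The operator of the form has principal symbol $\lambda^2/(2|\xi|^3)$, and Weyl's law, applied to its inverse on the complement of its finite-dimensional kernel, gives the last claim.
\end{proof}

\section{Stability analysis of the critical shape}\label{sec:stab}
\subsection{The stability estimates}
Put $\HH(s,M,\delta)=\{h:\ |h|_s\leqslant M,\ \|h\|_\infty\leqslant\delta\}$. The bound $M$ need not be small.

\begin{theorem}[Stability]\label{thm:main}
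Let $\Os$ be a nondegenerate solution, $s>1$ and $M>0$. There are $\delta,C>0$ such that every $h\in\HH(s,M,\delta)$ satisfies
\begin{equation}\label{eq:three}
\int_{\Ss}|\nabla h|^{\frac{2s+3}{s-1}}d\sigma\leqslant CJ(\Omega_h),\qquad \|h\|_1\leqslant CJ(\Omega_h)^{\gamma_1},\qquad\|h\|_\infty\leqslant CJ(\Omega_h)^{\gamma_\infty}.
\end{equation}
If $s\geqslant7/2$, then also
\begin{equation}\label{eq:quad}
\|h\|^2_{H^{-3/2}(\Ss)}\leqslant CJ(\Omega_h).
\end{equation}
\end{theorem}

In this subsection $h\in\HH(s,M,\delta)$ and $J=J(\Omega_h)$. Constants do not depend on $h$, and $\delta$ is decreased finitely many times. Fix $0<\beta<\min\{1,s-1\}$. By interpolation, $|h|_{1+\beta}\to0$ uniformly as $\delta\to0$. By Schauder theory $u$ is $C^{1,\beta}$ up to $\Sigma_h$, so the norms below are finite. We use the exponents
\[
r_0=\frac{2s+3}{s+1},\qquad r_1=\frac{2s+3}{s},\qquad r_2=\frac{2s+3}{s-1},\qquad\theta=1-\frac1s .
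\]
They satisfy $2<r_0<r_1<r_2$ and
\begin{equation}\label{eq:exp}
\frac3{r_0}=1+\frac1{r_1},\qquad\frac2{r_1}=\frac1{r_0}+\frac1{r_2},\qquad\theta r_2=r_1=5-3\theta .
\end{equation}

The proof uses no Taylor expansion of $J$. The function $w=U-u_1$ is harmonic and vanishes on $\Gamma$, so \eqref{eq:real} and \eqref{eq:id} give the exact system
\begin{equation}\label{eq:sys}
\lambda h=u_1+w,\qquad\Lambda_hu_2=-u_1,\qquad(\Lambda_h+m)w=q-mu_1-u_2\qquad\text{on }\Sigma_h .
\end{equation}
We analyze it with three lemmas. The first is proved in Appendix~\ref{app:Lr}.

\begin{lemma}\label{lem:Lr}
Let $1<r<\infty$. As $|h|_{1+\beta}\to0$, $\Lambda_h$ tends to $\Lambda_0$ in the norm of operators from $W^{1,r}(\Ss)$ to $L^r(\Ss)$. For small $|h|_{1+\beta}$, both $\Lambda_h$ and $\Lambda_h+m$ are isomorphisms between these spaces, uniformly bounded together with their inverses.
\end{lemma}

The second lemma transfers smallness from the interior to the boundary. It uses a pointwise form of the Landau--Kallman--Rota inequality for semigroups. Optimizing a scale at each point, here and in Lemma~\ref{lem:GN}, is Hedberg's device \cite{He}; see also \cite{MS}.

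\begin{lemma}\label{lem:key}
We have $\|u_1\|_{r_1}^5\lesssim J\,\|\Lambda_hu_1\|_{r_2}^3$.
\end{lemma}
\begin{proof}
Write $r=r_0$. The $W^{1,1}$ trace inequality for $|u_2|^r$, which vanishes on $\Gamma$, and the Cauchy--Schwarz inequality give
\[
\|u_2\|_r^{2r}\lesssim\Big(\int_{\Omega_h}|u_2|^{r-1}|\nabla u_2|\,dx\Big)^2\leqslant2J\int_{\Omega_h}|u_2|^{2r-4}|\nabla u_2|^2dx .
\]
Test the equation for $u_2$ with $|u_2|^{2r-4}u_2$. By H\"older's inequality and the first relation in \eqref{eq:exp},
\[
(2r-3)\int_{\Omega_h}|u_2|^{2r-4}|\nabla u_2|^2dx=-\int_{\Sigma_h}u_1|u_2|^{2r-4}u_2\,d\sigma\lesssim\|u_1\|_{r_1}\|u_2\|_r^{2r-3}.
\]
Therefore
\begin{equation}\label{eq:k1}
\|u_2\|_{r_0}^3\lesssim J\,\|u_1\|_{r_1}.
\end{equation}

Truncating a function to $[0,1]$ does not increase its Dirichlet integral and preserves the value $0$ on $\Gamma$. By the Beurling--Deny criterion, $T_t=e^{-t\Lambda_h}$ preserves positivity and is a contraction on every $L^b(\Sigma_h)$. The maximal ergodic theorem \cite[Thm.~VIII.7.7]{DS} then says that
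\[
\mathcal Mf=\sup_{t>0}\frac1t\int_0^tT_\tau|f|\,d\tau
\]
is bounded on $L^b(\Sigma_h)$ for $1<b<\infty$, with a constant depending only on $b$. For $f$ in the domain of $\Lambda_h^2$, Taylor's formula gives
\[
\frac1t\int_0^tT_\tau f\,d\tau=f-\frac t2\Lambda_hf+\frac1{2t}\int_0^t(t-\tau)^2T_\tau\Lambda_h^2f\,d\tau .
\]
Thus, almost everywhere, $|\Lambda_hf|\leqslant4t^{-1}\mathcal Mf+t\,\mathcal M\Lambda_h^2f$ for all rational $t>0$. Minimizing in $t$ gives $|\Lambda_hf|^2\leqslant16\,(\mathcal Mf)(\mathcal M\Lambda_h^2f)$. Take $f=u_2$. By \eqref{eq:sys} and the second relation in \eqref{eq:exp},
\[
\|u_1\|_{r_1}^2\lesssim\|u_2\|_{r_0}\|\Lambda_hu_1\|_{r_2}.
\]
Cubing this and inserting \eqref{eq:k1} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:GN}
If $g\in\CC^s(\Ss)$ and $g=g_1+g_2$ with $g_1\in L^{r_1}$ and $g_2\in W^{1,r_2}$, then
\[
\|g\|_{W^{1,r_2}}\lesssim|g|_s^{1/s}\|g_1\|_{r_1}^{\theta}+\|g_2\|_{W^{1,r_2}}.
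\]
\end{lemma}
\begin{proof}
By a partition of unity we may assume that the three functions are supported in a fixed ball of $\R^{d-1}$. Let $\phi\in C_c^\infty$ have integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$, and let $\phi_t=t^{1-d}\phi(\cdot/t)$. From
\[
\nabla g=(\nabla g-\phi_t*\nabla g)+(\nabla\phi_t)*g_1+\phi_t*\nabla g_2
\]
we get $|\nabla g|\lesssim t^{s-1}|g|_s+t^{-1}\mathsf Mg_1+\mathsf M\nabla g_2$ for all $t>0$, where $\mathsf M$ is the Hardy--Littlewood maximal operator. Hence $|\nabla g|\lesssim|g|_s^{1/s}(\mathsf Mg_1)^\theta+\mathsf M\nabla g_2$. Take $L^{r_2}$ norms, and use $\theta r_2=r_1$ and Poincar\'e's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\underline{Step 1: the gradient.} Put $N=\|h\|_{W^{1,r_2}}$ and $Y=\|u_1\|_{r_1}$. By \eqref{eq:sys} and Lemma~\ref{lem:Lr}, $\|u_2\|_r\lesssim\|u_1\|_r$ for $r=r_1,r_2$, and
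\[
\|w\|_{W^{1,r_2}}\lesssim\|\nabla h\|_\infty N+\|u_1\|_{r_2}.
\]
For every $\eta>0$, compactness of the embedding of $W^{1,r_2}(\Ss)$ in $L^{r_2}(\Ss)$ gives
\[
\|u_1\|_{r_2}\leqslant\eta\|\lambda h-w\|_{W^{1,r_2}}+C_\eta\|u_1\|_2 .
\]
By \eqref{eq:energy}, $\|u_1\|_2\lesssim\min\{1,Y\}\leqslant Y^\theta$. So, for small $\eta$,
\[
\|w\|_{W^{1,r_2}}\leqslant C(\eta+\|\nabla h\|_\infty)N+C'_\eta Y^\theta .
\]
Lemma~\ref{lem:GN}, applied to $\lambda h=u_1+w$, gives $N\lesssim Y^\theta+\|w\|_{W^{1,r_2}}$. Choosing $\eta$ and $\delta$ small, we obtain $N+\|w\|_{W^{1,r_2}}\lesssim Y^\theta$. Hence $\|\Lambda_hu_1\|_{r_2}\lesssim Y^\theta$, and Lemma~\ref{lem:key} yields $Y^5\lesssim JY^{3\theta}$. By \eqref{eq:exp},
\begin{equation}\label{eq:NY}
N^{r_2}\lesssim Y^{r_1}\lesssim J .
\end{equation}
This contains the first estimate.

\underline{Step 2: the volume.} By \eqref{eq:sys}, $h=h_1+h_2$ with
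\[
\lambda h_1=u_1-(\Lambda_h+m)^{-1}(mu_1+u_2),\qquad\lambda h_2=(\Lambda_h+m)^{-1}q .
\]
By \eqref{eq:NY} and Lemma~\ref{lem:Lr}, for any fixed $r\in(1,\infty)$,
\begin{equation}\label{eq:h12}
\|h_1\|_{r_1}^{r_1}\lesssim J,\qquad\|h_2\|_{W^{1,r}}\lesssim\|\nabla h\|_{2r}^2 .
\end{equation}
The choice $r=r_2/2$ gives $\|h\|_1\lesssim J^{1/r_1}+J^{2/r_2}\lesssim J^{\gamma_1}$, since $J\lesssim1$.

\underline{Step 3: the Hausdorff distance.} Let $H=\|h\|_\infty\in(0,1]$. Interpolation gives $\|\nabla h\|_\infty\lesssim H^\theta$. So $|h|\geqslant H/2$ on a geodesic ball of radius comparable to $H^{1/s}$. If $\|h_2\|_\infty\leqslant H/4$, then $|h_1|\geqslant H/4$ on this ball, and \eqref{eq:h12} gives
\begin{equation}\label{eq:H}
H^{(2s+d+2)/s}=H^{r_1+(d-1)/s}\lesssim J .
\end{equation}
Otherwise, Sobolev's embedding gives $H\lesssim\|\nabla h\|_{2r}^2$ for any fixed $r>d-1$. If $r_2/2>d-1$, take $r=r_2/2$ to get $H\lesssim J^{2/r_2}$. If $r_2/2\leqslant d-1$, take $r>d-1$ with $r(2-s)\leqslant d-1$, which is possible because $s>1$. Then
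\[
H^r\lesssim\|\nabla h\|_\infty^{2r-r_2}N^{r_2}\lesssim H^{2r\theta-r_1}J .
\]
This says $H^{r_1+r(2-s)/s}\lesssim J$, which implies \eqref{eq:H}. In all cases $H\lesssim J^{\gamma_\infty}$.

\underline{Step 4: quadratic growth.} Let $s\geqslant3$. Then the surfaces $\Sigma_h$ are uniformly $C^{2,1}$. Their area elements and $m$ are bounded in $\CC^2$, so they are uniformly bounded multipliers on $H^{t}(\Ss)$ for $|t|\leqslant3/2$. Given $f\in H^{3/2}$ and $g\in H^{1/2}$, choose $F\in H^2(\Omega_h)$ vanishing near $\Gamma$, with $F=f$ and $\dn F=g$ on $\Sigma_h$, and $\|F\|_{H^2}\lesssim\|f\|_{H^{3/2}}+\|g\|_{H^{1/2}}$. Green's formula gives
\[
\int_{\Sigma_h}(u_1f+u_2g)\,d\sigma=\int_{\Omega_h}u_2\Delta F\,dx .
\]
Hence $\|u_1\|_{H^{-3/2}}+\|u_2\|_{H^{-1/2}}\lesssim J^{1/2}$. By Lemma~\ref{lem:Lr} and $H^2$ regularity for the Neumann problem near $\Sigma_h$, the operator $(\Lambda_h+m)^{-1}$ is uniformly bounded on $H^{3/2}$. Being symmetric in $L^2(\Sigma_h)$, it is also uniformly bounded on $H^{-3/2}$. Therefore
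\begin{equation}\label{eq:h1neg}
\|h_1\|_{H^{-3/2}}\lesssim J^{1/2}\qquad(s\geqslant3).
\end{equation}
It suffices to prove \eqref{eq:quad} for $s=7/2$. Then $r_2=4$, so $\|h_2\|_2\lesssim\|\nabla h\|_4^2\lesssim J^{1/2}$ by \eqref{eq:h12} and \eqref{eq:NY}. Together with \eqref{eq:h1neg}, this finishes the proof.
\end{proof}

\subsection{Global stability for star-shaped data}
A family of boundaries is \emph{uniformly $\CC^s$} if its members are described by local graphs over balls of a fixed radius, with a common $\CC^s$ bound.

\begin{corollary}\label{cor:global}
Let $A$ be star-shaped with respect to $0\in A$, and assume that a solution $\Os$ exists, as is the case for convex $A$ by \cite{HS}. Then $\Os$ is unique and nondegenerate. Let $\mathcal O$ be a family of admissible domains inside a fixed ball, whose outer boundaries are uniformly $\CC^s$, $s>1$, and keep a fixed positive distance from $\Gamma$. Then \eqref{eq:main} holds for all $\Omega\in\mathcal O$ with one constant $C$.
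\end{corollary}
\begin{proof}
We use the classical dilation argument of Lavrentiev (compare \cite{Te,FR}). Let $(B',U')$ and $(B'',U'')$ be solutions, with the potentials extended by $1$ in $A$. If $t\geqslant1$ and $B'\subset tB''$, then $U'\leqslant U''(\cdot/t)$ in $B'$ by the maximum principle. Let $t_*\geqslant1$ be the least number such that the inclusion holds for all $t\geqslant t_*$. If $t_*>1$, the two boundaries touch, and comparing gradients at the contact point gives $|\lambda|\leqslant|\lambda|/t_*$. This is false, so $t_*=1$. Uniqueness follows, and so does $\varrho:=-x\cdot\nabla U\geqslant0$ in $\Os$.

The function $\varrho$ is harmonic. On $\Ss$ we have $D^2U\,\nn=-\kappa\lambda\nn$, and hence $\dn\varrho+\kappa\varrho=-\lambda$. By the maximum principle $\varrho\geqslant P_0\varrho$, with equality on $\Ss$. Thus $(\Lambda_0+\kappa)\varrho\geqslant-\lambda>0$. The lowest eigenvalue $\mu$ of $\Lambda_0+\kappa$ has an eigenfunction $\phi\geqslant0$, because passing to $|\phi|$ does not increase the form. Then $\mu\int_{\Ss}\phi\varrho\,d\sigma>0$, so $\mu>0$.

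Suppose $\Omega_j\in\mathcal O$ and $J(\Omega_j)\to0$. Along a subsequence the outer boundaries converge in $\CC^{1+\beta}$. The limit domain has zero cost, by the continuity in Theorem~\ref{thm:grad}, so it is $\Os$. Hence there is $M$, depending only on $\mathcal O$, such that every $\Omega\in\mathcal O$ of sufficiently small cost is $\Omega_h$ for some $h\in\HH(s,M,\delta)$. Theorem~\ref{thm:main} applies to these domains. For the others, \eqref{eq:main} holds because its left sides are bounded.
\end{proof}

\section{Optimality of the estimates}\label{sec:opt}
\begin{theorem}[Optimality]\label{thm:sharp}
Let $\Os$ be any nondegenerate solution, and let $M,\delta>0$.
\begin{enumerate}
\item[(a)] Let $s>1$. Each of the inequalities
\[
\|\nabla h\|_1\gtrsim J(\Omega_h)^{\frac{s-1}{2s+3}},\qquad\|h\|_1\gtrsim J(\Omega_h)^{\gamma_1},\qquad\|h\|_\infty\gtrsim J(\Omega_h)^{\gamma_\infty}
\]
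holds along some sequence in $\HH(s,M,\delta)$ with $0<J(\Omega_h)\to0$.
\item[(b)] If $s<7/2$, then \eqref{eq:quad} fails on $\HH(s,M,\delta)$ for every $C$.
\item[(c)] Some sequence in $\HH(1,M,\delta)$ has $J(\Omega_h)\to0$ and converges uniformly to a function $h_\infty$ for which $\Omega_{h_\infty}$ is not a solution.
\end{enumerate}
\end{theorem}

\subsection{Wrinkled boundaries with small cost}
A wrinkle of height $\ell^s$ and width $\ell$ produces a term $q\geqslant0$ of size $\ell^{2s-2}$, whose effect on $u_2$ has to be compensated. We therefore prescribe the imaginary part of the state and solve \eqref{eq:sys} for the boundary. In this subsection $\alpha=s-1>0$ and $\beta=\frac14\min\{\alpha,1\}$.

\begin{proposition}\label{prop:wr}
There are $L\geqslant1$ and $c,C,\ell_0>0$ with the following property. For $\ell\leqslant\ell_0$ and every nonempty $L\ell$-separated set $Z\subset\Ss$, there is $h$ such that
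\[
|h|_s\leqslant M,\qquad|h|_{1+\beta}\leqslant C\ell^{\alpha-\beta},\qquad|h|_2\leqslant C\ell^{s-2},\qquad J(\Omega_h)\leqslant C\,\#Z\,\ell^{2s+2+d},
\]
and $|\nabla h|\geqslant c\ell^{\alpha}$ at all points within distance $c\ell$ of $Z$.
\end{proposition}

Fix an integer $k\geqslant s$ with $k\beta\geqslant1+d/2$. For $0<\ell\leqslant1$ put
\[
\tn{f}_j=|f|_{j+\beta}+\ell^k|f|_{k+j+\beta},\qquad j=0,1 .
\]
We use the standard product, interpolation and composition inequalities in H\"older spaces \cite[Appendix~A]{Ho}. With constants independent of $\ell$, they give
\begin{gather}
\tn{fg}_j\lesssim\|f\|_\infty\tn g_j+\tn f_j\|g\|_\infty,\label{eq:prod}\\
|f|_t\lesssim\ell^{1+\beta-t}\tn f_1\qquad(1+\beta\leqslant t\leqslant k+1+\beta),\label{eq:int}\\
|F(\cdot,h,\nabla h)-F(\cdot,0,0)|_t\lesssim|h|_{t+1}\qquad(F\text{ smooth},\ |h|_1\text{ small}).\label{eq:comp}
\end{gather}
As in Nash's method, we avoid a loss of derivatives by smoothing. By the same reference there is a linear smoothing operator $S$ at the scale $\tau=\ell^{1+\beta}$ such that, for $1\leqslant t\leqslant k+2$,
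\begin{equation}\label{eq:S}
|Sh|_t+\tau|Sh|_{t+1}\lesssim|h|_t,\qquad|h-Sh|_1\lesssim\tau^k|h|_{k+1}.
\end{equation}
The next lemma is proved in Appendix~\ref{app:Sch}.

\begin{lemma}\label{lem:Sch}
There are $\delta_1,C>0$, independent of $\ell$, such that $\tn{(\Lambda_h+m)^{-1}g}_1\leqslant C\tn g_0$ whenever $\tn h_1\leqslant\delta_1$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:wr}]
\underline{Step 1: the imaginary part.} For $z\in Z$ choose a unit tangent vector $e_z$ at $z$, and set
\[
\Psi_z(\xi)=|\xi|^{-3d-2}\,\Im\big[(-\xi\cdot\nn_0(z)+i\,\xi\cdot e_z)^{d+2}\big].
\]
This is the Kelvin transform of a harmonic polynomial. So it is harmonic away from $0$, and it is homogeneous of degree $-2d$. For $\tn h_1\leqslant\delta_1$ and a parameter $a\in(0,1]$, define
\[
y_z=X(z,h(z)+\ell),\qquad\psi(x)=a\ell^{s+1}\sum_{z\in Z}\Psi_z\Big(\frac{x-y_z}{\ell}\Big).
\]
In Steps 1 and 2, implied constants do not depend on $a$, $L$, $Z$, $\ell$ or $h$.

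Since $h$ has a small Lipschitz constant, the poles $y_z$ are at distance $\gtrsim\ell$ from $\Omega_h$ and at distance $\gtrsim L\ell$ from each other. Also $\#Z\lesssim\ell^{1-d}$. Summing over the poles, we find
\begin{equation}\label{eq:psi}
\begin{gathered}
|\nabla^j\psi|\lesssim a\ell^{s+1-j}\ \text{ in }\overline{\Omega_h}\quad(0\leqslant j\leqslant k+3),\\
\|\psi\|_{L^1(\Omega_h)}\lesssim\#Z\,\ell^{s+1+d},\qquad|\psi|+|\nabla\psi|\lesssim\ell^{s+d+2}\ \text{ near }\Gamma .
\end{gathered}
\end{equation}

\underline{Step 2: a fixed point.} Guided by \eqref{eq:sys}, define on $\Ss$
\[
v=-\nn_{Sh}\cdot(\nabla\psi)\circ X_h,\qquad w=(\Lambda_h+m)^{-1}(q-mv-\psi),\qquad\mathcal Th=(v+w)/\lambda ,
\]
where $q$, $m$ and $\psi$ are evaluated on $\Sigma_h$. By \eqref{eq:int}, $|X_h|_t\lesssim\ell^{1-t}$ for $1\leqslant t\leqslant k+1+\beta$. The chain rule and \eqref{eq:psi} then give $\tn{(\nabla\psi)\circ X_h}_j\lesssim a\ell^{s-j-\beta}$ and $\tn{\psi\circ X_h}_0\lesssim\ell^s$. By \eqref{eq:comp} and \eqref{eq:S}, $\tn{\nn_{Sh}}_0\lesssim1$ and $\tn{\nn_{Sh}}_1\lesssim\ell^{-1-\beta}$. So \eqref{eq:prod} gives a constant $C_0$ with
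\[
\tn v_j\leqslant C_0a\ell^{s-j-\beta},\qquad j=0,1 .
\]
Since $\nn_h-\nu\circ X_h$ vanishes for $h=0$, \eqref{eq:prod} and \eqref{eq:comp} give $\tn q_0\lesssim\tn h_1^2$. Hence $\tn w_1\lesssim\tn h_1^2+\ell^{s-\beta}$ by Lemma~\ref{lem:Sch}. On the set
\[
\mathcal K=\big\{h:\ \tn h_1\leqslant2C_0a\ell^{\alpha-\beta}/|\lambda|\big\}
\]
we therefore have, uniformly as $\ell\to0$,
\begin{equation}\label{eq:w}
\tn w_1\lesssim\ell^{2\alpha-2\beta}+\ell^{s-\beta}=o(\ell^\alpha).
\end{equation}
Thus $\mathcal T$ maps $\mathcal K$ into itself when $\ell$ is small, depending on $a$.

The set $\mathcal K$ is convex and compact in $\CC^2$, so the $\CC^2$ and $L^2$ topologies agree on it. The functions $v,q,m,\psi$ on $\Ss$ depend continuously on $h$ in the uniform norm. So do the coefficients of the transported variational problem for $w$, written out in Appendix~\ref{app:Sch}. Hence $\mathcal T$ is continuous, and Schauder's theorem gives a fixed point $h\in\mathcal K$. By \eqref{eq:int}, $|h|_t\lesssim a\ell^{s-t}$ for $t=1+\beta$, $t=2$ and $t=s$. We fix $a$ so small that $|h|_s\leqslant M$.

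\underline{Step 3: the slope.} At a point $z\in Z$ we have, uniformly as $\ell\to0$,
\[
\frac{X_h(z)-y_z}{\ell}\to-\nn_0(z),\qquad\partial_{e_z}X_h\to e_z,\qquad\nn_{Sh}\to\nn_0(z),
\]
and $|\nabla\nn_{Sh}|\lesssim1+|h|_2=o(1/\ell)$. Euler's relation for homogeneous functions gives $D^2\Psi_z(-\nn_0)[\nn_0,e_z]=(2d+1)(d+2)$. Adding the contribution of the other poles,
\[
\partial_{e_z}v(z)=-a\ell^\alpha\big[(2d+1)(d+2)+O(L^{-2d-2})+o(1)\big].
\]
Fix $L$ large. Then $\lambda h=v+w$ and \eqref{eq:w} give $|\nabla h(z)|\gtrsim\ell^\alpha$. Since $|h|_2\lesssim\ell^{\alpha-1}$, this persists on a ball of radius $c\ell$.

\underline{Step 4: the cost.} The function $\tilde u=U-P_hw+i\psi$ is harmonic in $\Omega_h$ and equals $1+i\psi$ on $\Gamma$. On $\Sigma_h$ its real part equals $\lambda h-w=v$. By \eqref{eq:id}, the normal derivative of its real part is
\[
\lambda-m(v+w)+q-(q-mv-\psi-mw)=\lambda+\psi .
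\]
Consequently
\[
\dn\tilde u+i\tilde u=\lambda+i(\nn_h-\nn_{Sh})\cdot\nabla\psi\qquad\text{on }\Sigma_h .
\]
By \eqref{eq:S} and \eqref{eq:int}, $|h-Sh|_1\lesssim\ell^{k\beta}\leqslant\ell^{1+d/2}$. So \eqref{eq:energy} and \eqref{eq:psi} give $\|u-\tilde u\|_{H^1(\Omega_h)}\lesssim\ell^{s+1+d/2}$. Finally,
\[
J(\Omega_h)\lesssim\|\psi\|_{L^\infty(\Omega_h)}\|\psi\|_{L^1(\Omega_h)}+\ell^{2s+2+d}\lesssim\#Z\,\ell^{2s+2+d}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}[Proof of (a)]
The functions $h$ of Proposition~\ref{prop:wr} lie in $\HH(s,M,\delta)$ for small $\ell$. Theorem~\ref{thm:main} and its proof apply to them; in particular $J=J(\Omega_h)>0$.

First let $Z$ be a maximal $L\ell$-separated set, so that $\#Z\asymp\ell^{1-d}$. Then
\begin{equation}\label{eq:dense}
J\lesssim\ell^{2s+3},\qquad\|\nabla h\|_2\gtrsim\|\nabla h\|_1\gtrsim\ell^{s-1},
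\end{equation}
which is the first inequality. Integration by parts gives $\|\nabla h\|_2^2\lesssim\|h\|_1|h|_2$, and so $\|h\|_1\gtrsim\ell^s$.

Write $h=h_1+h_2$ as in the proof of Theorem~\ref{thm:main}. Since $1-U$ is harmonic and vanishes on $\Gamma$, we have $\Lambda_h(1-U)=-\dn U$. Testing $\lambda(\Lambda_h+m)h_2=q$ with $1-U$ gives
\begin{equation}\label{eq:flux}
\|\nabla h\|_2^2\lesssim\int_{\Sigma_h}q\,(1-U)\,d\sigma=\lambda\int_{\Sigma_h}h_2\,\big[m(1-U)-\dn U\big]\,d\sigma .
\end{equation}
By \eqref{eq:h12} and \eqref{eq:dense}, $\|h_1\|_1\lesssim\ell^s\lesssim\|h\|_1$. Hence $\ell^{2s-2}\lesssim\|h_2\|_1\lesssim\|h\|_1$. Altogether,
\[
\|h\|_\infty\gtrsim\|h\|_1\gtrsim\ell^{\min\{s,2s-2\}}\gtrsim J^{\gamma_1}.
\]

Next let $Z$ be a single point. Then $J\lesssim\ell^{2s+2+d}$, and $\|\nabla h\|_\infty^2\lesssim\|h\|_\infty|h|_2$ gives $\|h\|_\infty\gtrsim\ell^s\gtrsim J^{s/(2s+d+2)}$. Since $\gamma_\infty=\min\{\gamma_1,s/(2s+d+2)\}$, one of the two families gives the third inequality.
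\end{proof}

\begin{proof}[Proof of (b)]
After increasing $s$ and decreasing $M$, we may assume $3\leqslant s<7/2$. Take the first family above. The bracket in \eqref{eq:flux} and the area element are now bounded in $\CC^2$, hence in $H^{3/2}$. By \eqref{eq:h1neg} and \eqref{eq:dense},
\[
\ell^{2s-2}\lesssim\|h_2\|_{H^{-3/2}}\lesssim\|h\|_{H^{-3/2}}+\ell^{s+3/2}.
\]
As $2s-2<s+3/2$, it follows that $J/\|h\|^2_{H^{-3/2}}\lesssim\ell^{7-2s}\to0$.
\end{proof}

\begin{proof}[Proof of (c)]
We use the fact, familiar from Robin problems \cite{DD}, that boundary oscillations multiply the flux by an area factor. Let $g$ be the smooth solution of $(\Lambda_0+\kappa)g=-1$, and let $h_\infty=tg$ with $t>0$ small. The harmonic function $u_D=U-\lambda tP_{tg}g$ equals $1$ on $\Gamma$ and $0$ on $\Sigma:=\Sigma_{tg}$. By \eqref{eq:id},
\[
\dn u_D=\lambda-\lambda t(\Lambda_{tg}+m)g+q=\lambda(1+t)+o(t)\qquad\text{on }\Sigma .
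\]
The error is uniform, because $\Lambda_{tg}g\to\Lambda_0g$ in $L^2$ by Lemma~\ref{lem:Lr} and stays bounded in a H\"older norm by Schauder's estimate. So $\Omega_{tg}$ is not a solution, and $b=(|\nabla u_D|^2/\lambda^2-1)^{1/2}$ is a smooth positive function on $\Sigma$ of size $O(\sqrt t)$.

Let $Z_j$ be a finite $1/j$-net in $\Sigma$, and put $f_j=b\operatorname{dist}(\cdot,Z_j)$, with the geodesic distance. Then $f_j=O(1/j)$ and $|\nabla f_j|=b+O(1/j)$ almost everywhere. The surfaces $\Sigma^j=\{x-f_j(x)\nn(x):x\in\Sigma\}$ converge to $\Sigma$. They are graphs over $\Ss$ with $\CC^1$ norm $O(\sqrt t)$, so they come from $\HH(1,M,\delta)$ once $t$ is fixed small enough. Their normals satisfy $\nn^j\cdot\nn=(1+b^2)^{-1/2}+O(1/j)$. Therefore
\[
\nabla u_D\cdot\nn^j+iu_D=\lambda+O(1/j)\qquad\text{on }\Sigma^j .
\]
Since $u_D$ is real, \eqref{eq:energy} shows that the corresponding costs are $O(j^{-2})$.
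\end{proof}

\section{Conclusions and future works}
The CCBM cost has a boundary formula for its gradient on every admissible Lipschitz domain, and its Hessian at a solution has order $-3$. Near a nondegenerate solution, a $\CC^s$ bound makes the cost control the geometric error with the exponents $\gamma_1$ and $\gamma_\infty$, and with no better ones. The volume exponent changes form at $s=2$, quadratic growth begins at $s=7/2$, and a Lipschitz bound alone gives no stability. A stopping test based only on the size of $J$ thus certifies a shape when it is combined with a bound beyond the Lipschitz class. We have not treated degenerate solutions, nor shown that a given descent scheme preserves such a bound.

\appendix
\section{Appendices}
\subsection{Proof of Lemma \ref{lem:Lr}}\label{app:Lr}
Let $E$ be the fundamental solution of $-\Delta$, and let $\mathcal G$ be the Dirichlet Green function of a large ball minus $\overline A$. Then $\mathcal G(x,y)-E(x-y)$ is smooth on $\mathcal N\times\mathcal N$. Let $\mathcal S_h$ be the single layer operator on $\Sigma_h$ with kernel $\mathcal G$, and let $\mathcal D_h$ be the operator with kernel $\nn_h(x)\cdot\nabla_x\mathcal G(x,y)$. By the jump relations on $C^1$ surfaces \cite{FJR}, $\Lambda_h\mathcal S_h=\frac12+\mathcal D_h$, and tangential derivatives of $\mathcal S_h$ are principal value integrals.

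We claim that $\mathcal S_h\to\mathcal S_0$ in $\mathcal L(L^r,W^{1,r})$ and $\mathcal D_h\to\mathcal D_0$ in $\mathcal L(L^r)$. Only the singular parts of $\nabla\mathcal S_h$ and $\mathcal D_h$ near the diagonal need attention. In a small chart of $\Ss$ their kernels have the form
\[
a_h(x)\cdot\nabla E\big(X_h(x)-X_h(y)\big)\,b_h(y),\qquad x,y\in\R^{d-1},
\]
where $a_h\to a_0$ and $b_h\to b_0$ uniformly. Write $X_h(x)-X_h(y)=DX_h(x)(x-y)+\rho_h$. Then $|\rho_h|\lesssim|x-y|^{1+\beta}$ and $|\rho_h-\rho_0|\lesssim|h|_{1+\beta}|x-y|^{1+\beta}$. Taylor's formula gives
\[
\nabla E\big(X_h(x)-X_h(y)\big)=\nabla E\big(DX_h(x)(x-y)\big)+R_h,\qquad|R_h-R_0|\lesssim|h|_{1+\beta}|x-y|^{1+\beta-d}.
\]
By Schur's test, $R_h-R_0$ defines an operator of norm $O(|h|_{1+\beta})$. The kernel $K(x,\xi)=\nabla E(DX_h(x)\xi)-\nabla E(DX_0(x)\xi)$ is odd and homogeneous of degree $1-d$ in $\xi$. For such kernels, the method of rotations \cite{CZ} bounds the norm on $L^r(\R^{d-1})$ by $C_r\sup_{x,|\xi|=1}|K(x,\xi)|$, which is $O(|h|_1)$. This proves the claim.

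The operator $\mathcal S_0$ is positive and elliptic of order $-1$, so it is an isomorphism from $L^r$ onto $W^{1,r}$. Hence $\Lambda_h=(\frac12+\mathcal D_h)\mathcal S_h^{-1}\to\Lambda_0$. The operators $\Lambda_0$ and $\Lambda_0+\kappa$ are self-adjoint, injective and elliptic of order one, so they are isomorphisms from $W^{1,r}$ onto $L^r$. Since $m\circ X_h\to\kappa$ uniformly, a Neumann series completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:Sch}}\label{app:Sch}
Choose $\chi\in C_c^\infty(-t_0/2,t_0/2)$ with $\chi(0)=1$. Define $T:\Os\to\Omega_h$ by $T(X(z,t))=X(z,t+\chi(t)h(z))$, and as the identity elsewhere. The function $w=(\Lambda_h+m)^{-1}g$ exists by Lemma~\ref{lem:Lr}. By Schauder regularity, $W=(P_hw)\circ T$ is of class $\CC^{k+1+\beta}$ on the collar $X(\Ss\times[-t_0/2,0])$, where we take its H\"older norms. For all $\varphi\in H^1(\Os)$ vanishing on $\Gamma$,
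\[
\int_{\Os}\nabla W\cdot\nabla\varphi\,dx+\int_{\Ss}\kappa W\varphi\,d\sigma=\int_{\Os}F\cdot\nabla\varphi\,dx+\int_{\Ss}f\varphi\,d\sigma ,
\]
where $F=(I-\mathsf A_T)\nabla W$ is supported in the collar and $f=(\kappa-\mathsf B_Tm)W+\mathsf B_Tg$.

The left side does not depend on $h$ or $\ell$. Nondegeneracy and the Fredholm alternative give $\|W\|_{H^1(\Os)}\lesssim\|F\|_\infty+\|f\|_\infty$. Schauder's estimates for the conormal problem, applied on a slightly larger collar, then give $|W|_{t+1}\lesssim|F|_t+|f|_t$ for $t=\beta$ and $t=k+\beta$. Add these with weights $1$ and $\ell^k$. By \eqref{eq:prod} and \eqref{eq:comp},
\[
\tn W_1\lesssim\tn F_0+\tn f_0\lesssim\tn h_1\tn W_1+\tn g_0 .
\]
For small $\delta_1$ the first term on the right is absorbed.\qed

\end{document}
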